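# The Complexity of the Networked $K$-Means Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kar and Swenson relax $K$-means clustering over a network by giving each agent its own cluster heads and charging a penalty $\rho$ for disagreement between neighbors. Classical $K$-means can be solved exactly in polynomial time on the line, and also when $K$ and the dimension are fixed. We ask whether the relaxation keeps these tractable cases. On the line it does: a global minimum can be computed in polynomial time for every network, every $K$ and every $\rho$. In the plane it does not: for each fixed $\rho$, the problem is NP-hard with two clusters on a path. A large penalty restores tractability. For $N$ data points on a network of resistance diameter $R$, with $K$ and the dimension fixed, the problem is polynomial once $\rho$ exceeds a constant multiple of $NR$. It remains NP-hard under the restriction $\rho\ge(NR)^{1-\delta}$, for every $\delta>0$.

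## 1. Introduction

When a dataset is spread over a network of agents, it is natural to let each agent keep its own estimate of the $K$ cluster heads. Kar and Swenson (2019) couple these estimates through a quadratic penalty on the communication links. The result is an objective $Q^\rho$, on which their $NK$-means algorithm descends. They prove that the algorithm reaches a *generalized Lloyd's minimum* of $Q^\rho$, and that global minima of $Q^\rho$ approach optimal $K$-means solutions as $\rho\to\infty$.

Their bound on clustering cost applies to global minima, so one would like to know when these can be found. In general they cannot be found efficiently, since $K$-means is NP-hard. The more informative question concerns the cases in which $K$-means is easy:

*If the pooled data can be clustered optimally in polynomial time, can the networked objective be minimized in polynomial time too?*

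There are two classical easy cases. On the line, optimal clusters are intervals and dynamic programming applies. For fixed $K$ and fixed dimension $p$, one can enumerate all Voronoi partitions. Neither argument carries over to $Q^\rho$, because every agent draws its own cluster boundaries.

**Main Contributions.**

1. On the line, we give an exact polynomial-time algorithm with the network, $K$ and $\rho$ all part of the input (Theorem 1).

2. In the plane, we prove NP-hardness for two clusters on a path or a ring, for each fixed $\rho$ (Theorem 2). This leads to a complete classification of the network families that are closed under connected subgraphs (Corollary 4).

3. We locate the penalty at which the hardness disappears. It is $NR$ up to a factor $(NR)^{o(1)}$ (Theorem 3). At a penalty of order $N^2R$, every optimal clustering is moreover an exact Lloyd's minimum of the pooled data (Corollary 5).

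**Related Work.** Armacki et al. (2024) extend the penalty formulation to smooth convex losses and study its fixed points. Yang et al. (2025) use a related penalty and observe that their problem contains ordinary $K$-means. We know of no earlier exact polynomial-time algorithm for $Q^\rho$, and of no hardness result that is caused by the network.

For pooled data, the two easy cases are treated by Wu (1991) and Inaba et al. (1994). The classical hardness results need either unbounded dimension (Aloise et al., 2009) or unbounded $K$ (Mahajan et al., 2012).

On a path, $Q^\rho$ is a discrete relative of the smoothing and data association problem of Thorpe et al. (2015). Lerner and Parr (2001) use Subset Sum to prove NP-hardness of inference in switching Kalman filters. Their switches insert freely chosen offsets into the model, and a scalar state suffices. Our switches only relabel observations, and Theorem 1 shows that scalar data cannot suffice unless P = NP.

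Theorem 1 uses the principle that partial minimization preserves submodularity (Topkis, 1978). Han, Gómez and Pang (2022) applied this principle to Markov random fields with indicator variables. Our addition is a representation of the clustering loss to which it applies. The proof of Theorem 3 starts from a many-point version of the exchange argument behind Hartigan's method (see Telgarsky and Vattani, 2010). It also uses a grid of candidate heads, as in Matoušek (2000).

**Organization.** Sections 2 and 3 fix notation and state the problem. Section 4 presents the results, and Section 5 gives an example. Sections 6–9 contain the proofs.

## 2. Notation

We write $[n]=\{1,\dots,n\}$ and $a_+=\max(a,0)$. The norm $\|\cdot\|$ is Euclidean, and $\mathbf e_1,\mathbf e_2$ is the standard basis of $\mathbb R^2$.

The network $G=([M],E)$ is a connected undirected graph with $M\ge2$ agents and Laplacian $L$. Its *resistance diameter* $R$ is the largest effective resistance between two agents. It satisfies $R\le\min\{\operatorname{diam}G,\,2/\lambda_2(L)\}$, and $R=M-1$ on a path.

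Delete the row and column of an agent $o$ from $L$. The inverse of the resulting matrix is positive definite, and its diagonal entries are the effective resistances to $o$. All its entries therefore have absolute value at most $R$. Hence, for $v\in(\mathbb R^p)^M$,
$$\|v_m-v_o\|\le R\sum_{l\ne o}\|(Lv)_l\|. \tag{1}$$

A function $f$ on a product of subsets of $\mathbb R$ is *submodular* if $f(a\vee b)+f(a\wedge b)\le f(a)+f(b)$. Here $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.

## 3. Problem Formulation and Preliminaries

### 3.1 The Multi-Agent Objective

The data are points $y_1,\dots,y_N\in\mathbb Q^p$, and point $i$ is held by agent $m(i)$. As in Kar and Swenson (2019), points may repeat. Each copy is listed separately in the input. We take $2\le K\le N$ and rational $\rho>0$, with numbers written in binary.

A *clustering* is a map $\kappa:[N]\to[K]$. Agent $m$ has heads $x_m^1,\dots,x_m^K\in\mathbb R^p$. Put
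$$\Phi(x,\kappa)=\sum_{i=1}^N\big\|y_i-x_{m(i)}^{\kappa(i)}\big\|^2+\rho\sum_{\{m,l\}\in E}\sum_{k=1}^K\|x_m^k-x_l^k\|^2 .$$
The objective of Kar and Swenson is $Q^\rho(x)=\rho^{-1}\min_\kappa\Phi(x,\kappa)$.

For fixed $\kappa$, the function $\Phi(\cdot,\kappa)$ is a nonnegative convex quadratic. Its minimum, the *cost* of $\kappa$, is attained and can be computed by Gaussian elimination. Let $\Phi^*$ be the least cost. A pair $(x,\kappa)$ with $\Phi(x,\kappa)=\Phi^*$ is *optimal*, and our problem is to find one.

In an optimal pair, $\kappa$ is a *nearest-head clustering* for $x$: it sends each point to a nearest head of its own agent. In addition,
$$\rho\,(Lx^k)_m=\sum_{i:\ m(i)=m,\ \kappa(i)=k}(y_i-x_m^k)\qquad\text{for all }m,k. \tag{2}$$
These two conditions define a generalized Lloyd's minimum. Summing (2) over $m$ gives
$$\sum_{i:\ \kappa(i)=k}\big(y_i-x^k_{m(i)}\big)=0. \tag{3}$$

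### 3.2 Results Used from the Literature

**(F1)** A feasible rational convex quadratic program that is bounded below can be solved exactly in polynomial time (Kozlov et al., 1979).

**(F2)** A submodular function on $\{0,1\}^n$ can be minimized with polynomially many evaluations, additions, subtractions and comparisons (Iwata, 2002).

**(F3)** Partition is NP-complete: given positive rationals $a_1,\dots,a_n$, decide whether $\sum_b s_ba_b=0$ for some $s\in\{\pm1\}^n$ (Karp, 1972).

**(F4)** It is NP-hard to approximate the size of a maximum cut in a cubic graph within some constant factor greater than one (Alimonti and Kann, 2000).

**(F5)** A connected cubic graph with more than four vertices can be properly 3-colored in polynomial time (Brooks' theorem; see Lovász, 1975).

## 4. Main Results

The first easy case of $K$-means survives on every network.

**Theorem 1.** *For $p=1$, an optimal pair can be computed in time polynomial in the length of the input, which includes $G$, $K$ and $\rho$.*

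The second fails on the simplest networks.

**Theorem 2.** *Fix a rational $\rho>0$.*

*(i) For fixed $K\ge2$ and $p\ge2$, deciding whether $\Phi^*\le\theta$ for a given rational $\theta$ is NP-complete on paths, and also on rings.*

*(ii) For $K=p=2$ there is an $\varepsilon>0$ such that approximating $\Phi^*$ within a factor $1+\varepsilon$ is NP-hard on cubic networks, even when all data lie at six fixed locations.*

It returns when $\rho$ grows with the instance.

**Theorem 3.** *(i) If $\rho\ge54\,KpNR$, an optimal pair can be computed in time $(KpN)^{O(Kp)}$ times a polynomial in the input length.*

*(ii) For fixed $K\ge2$, $p\ge2$ and $\delta\in(0,1)$, the problem is NP-hard on paths even under the restriction $\rho\ge(NR)^{1-\delta}$.*

### 4.1 Discussion

**The role of the network.** Among families closed under connected subgraphs, long paths are the only source of hardness.

**Corollary 4.** *Fix $K\ge2$ and $p\ge1$. Let $\mathcal G$ be a family of networks closed under taking connected subgraphs. If $p=1$ or $\mathcal G$ omits some path, an optimal pair can be computed in polynomial time on $\mathcal G$. Otherwise the problem is NP-hard on $\mathcal G$ for every fixed $\rho$.*

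**Exact Lloyd's minima at finite $\rho$.** Kar and Swenson show that, beyond an unspecified data-dependent penalty, generalized minima with heads in the convex hull of the data give clusterings that are cost-equivalent to Lloyd's minima. For global minima we obtain an explicit penalty that does not depend on the positions of the points.

**Corollary 5.** *Suppose that the data take more than $K$ distinct values and that $\rho>108\,KpN^2R$. In every optimal clustering, all $K$ clusters are nonempty, and each point is strictly closer to the centroid of its own cluster than to any other centroid.*

**Tracking two targets.** Read the agents of a path as time steps. Up to scaling and a constant, $\Phi$ is then the negative log posterior for $K$ Gaussian random walks with flat initial priors, observed without labels in Gaussian noise. The parameter $\rho$ is the ratio of the noise variance to the step variance.

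For $K=2$ and $\rho\le1/200$, our hard instances have two observations per time step, and every optimum assigns one to each walk. Thus maximum a posteriori data association is NP-hard for two targets in the plane, with no clutter and no missed detections.

## 5. Illustrative Example

Take a path of five agents, with $K=2$ and $\rho=1$. Agent $m$ holds 200 copies each of $u_m$ and $-u_m$, where
$$(u_1,\dots,u_5)=(\mathbf e_1,\ \mathbf e_1+\mathbf e_2,\ \mathbf e_2,\ \mathbf e_2-\mathbf e_1,\ -\mathbf e_1).$$
Consecutive vectors have inner product 1. By Lemmas 8 and 10 below, one optimal cluster must consist of the copies of $u_m$ at each agent $m$. The two end agents hold identical data, yet every optimum labels their data in opposite ways. The pair of heads makes a half turn along the path.

On the line, Lemma 6 shows that no such reversal can be forced. In the plane, we will use partial turns to control how distant groups of agents interact.

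## 6. Global Minima on the Line

In this section $p=1$. The cost is not in general a submodular function of $\kappa$. Indeed, for $K=2$ it is invariant under exchanging the labels, so submodularity would make a single cluster optimal. We first remove this symmetry.

**Lemma 6.** *Some optimal pair has $x_m^1\le\dots\le x_m^K$ for every $m$.*

*Proof.* Sort the heads of each agent and relabel its points accordingly. The data term is unchanged. By the rearrangement inequality, $\sum_kx_m^kx_l^k$ does not decrease on any edge, so the penalty does not increase. ∎

Next we represent the choice of a head by $K-1$ binary variables. For $y\in\mathbb R$, $a\in\mathbb R^K$ and $s\in\{0,1\}^{K-1}$, set $s_0=0$, $s_K=1$ and
$$\ell_y(a,s)=\sum_{k=1}^K\Big[s_k\,(y-a_k)_+^2+(1-s_{k-1})\,(a_k-y)_+^2\Big].$$

**Lemma 7.** *(i) For all $a$ and $s$, we have $\ell_y(a,s)\ge\min_k(y-a_k)^2$.*

*(ii) If $a$ is nondecreasing, equality holds for some $s$.*

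*(iii) The function $\ell_y$ is convex in $a$ and jointly submodular in $(a,s)$.*

*Proof.* (i) Let $k$ be the first index with $s_k=1$. The $k$-th summand is $(y-a_k)^2$, and the others are nonnegative.

(ii) Let $t=|\{k:a_k\le y\}|$. Some nearest head has an index $j\in\{t,t+1\}\cap[K]$. Put $s_k=1$ exactly when $k\ge j$. For $k<j$ the summand is $(a_k-y)_+^2=0$, and for $k>j$ it is $(y-a_k)_+^2=0$. The remaining summand is $(y-a_j)^2$.

(iii) Convexity is immediate. Each term involves one coordinate of $a$ and at most one binary variable. Raising that variable from 0 to 1 changes the term by $(y-a_k)_+^2$ or by $-(a_k-y)_+^2$. Both are nonincreasing in $a_k$, so each term is submodular. ∎

**Proof of Theorem 1.** Give each point $i$ its own vector $s^{(i)}\in\{0,1\}^{K-1}$, and define
$$\Psi(x,s)=\sum_i\ell_{y_i}\big(x_{m(i)},s^{(i)}\big)+\rho\sum_{\{m,l\}\in E}\sum_k(x_m^k-x_l^k)^2,\qquad f(s)=\min_x\Psi(x,s).$$
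Since $b_+^2=\min\{w^2:w\ge b\}$, evaluating $f(s)$ is a convex quadratic program. By (F1), its value and a minimizer can be found in polynomial time.

The function $(a-b)^2$ is submodular on $\mathbb R^2$, so Lemma 7(iii) makes $\Psi$ jointly submodular. If $x$ and $x'$ attain $f(s)$ and $f(s')$, then
$$f(s\vee s')+f(s\wedge s')\le\Psi(x\vee x',s\vee s')+\Psi(x\wedge x',s\wedge s')\le f(s)+f(s').$$
By (F2) we can therefore find a minimizer $s^*$ of $f$, and then an $x^*$ attaining $f(s^*)$. All numbers have polynomial length, because polynomially many values of $f$ are combined only by additions and subtractions.

Lemmas 6 and 7(ii) give $f(s^*)\le\Phi^*$. If $\kappa^*$ is a nearest-head clustering for $x^*$, Lemma 7(i) gives $\Phi(x^*,\kappa^*)\le f(s^*)$. Hence $(x^*,\kappa^*)$ is optimal. ∎

## 7. Hardness in the Plane

### 7.1 Antipodal Data

Let $K=p=2$, and let $G$ have maximum degree at most 3. Choose an integer $r\ge200\rho$ and put $\eta=\rho/r\le1/200$. Agent $m$ receives $r$ copies each of $u_m$ and $-u_m$, where $\frac12\le\|u_m\|\le2$.

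For $\sigma\in\{\pm1\}^M$, let $\kappa_\sigma$ be the clustering in which agent $m$ gives label 1 to $\sigma_mu_m$ and label 2 to $-\sigma_mu_m$. Define
$$\Gamma=(I+\eta L)^{-1},\qquad H(\sigma)=\sum_{m,l}\Gamma_{ml}\,\sigma_m\sigma_l\langle u_m,u_l\rangle .$$

**Lemma 8.** *Every optimal clustering has the form $\kappa_\sigma$. The cost of $\kappa_\sigma$ is $2r\big(\sum_m\|u_m\|^2-H(\sigma)\big)$.*

*Proof.* Take an optimal pair. Projecting all heads onto the disc of radius 2 about the origin increases no term, so we may assume that they lie in this disc.

Suppose that a copy of $u_m$ and a copy of $-u_m$ at agent $m$ share a label $k$. Then $x_m^k$ is a nearest head for both locations, and the data term of that agent is
$$r\|u_m-x_m^k\|^2+r\|u_m+x_m^k\|^2\ge2r\|u_m\|^2\ge r/2.$$
Move its heads to $\pm u_m$ and relabel its points. Its data term becomes zero, and the penalty on its edges becomes at most $3\cdot2\cdot16\rho<r/2$. This contradicts optimality and proves the first claim.

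For the second, apply the identity $\min_v\{\|w-v\|^2+\eta\,v^\top Lv\}=w^\top(I-\Gamma)w$ to each coordinate of each cluster. ∎

### 7.2 Interactions Along a Path

Let $G$ be the path $1,\dots,M$. Define
$$\phi_0=\phi_1=1,\qquad \phi_{m+1}=(2+1/\eta)\phi_m-\phi_{m-1},\qquad\psi_m=\phi_{M+1-m}.$$
By induction, $\phi_{m+1}\ge200\,\phi_m$ for $m\ge1$. We use the classical product form of a tridiagonal inverse.

**Lemma 9.** *There is a rational $\gamma>0$ such that $\Gamma_{ml}=\gamma\,\phi_m\psi_l$ for all $m\le l$.*

*Proof.* Fix $l$. For $0\le m\le M+1$, put $v_m=\phi_{\min(m,l)}\psi_{\max(m,l)}$. Since $v_0=v_1$ and $v_{M+1}=v_M$, every $m\in[M]$ satisfies
$$((I+\eta L)v)_m=(1+2\eta)v_m-\eta v_{m-1}-\eta v_{m+1}.$$
This is zero for $m\ne l$, and equals $\eta(\phi_{l+1}\psi_l-\phi_l\psi_{l+1})$ for $m=l$. By the recurrence, the last quantity does not depend on $l$. At $l=M$ it is $\eta(\phi_{M+1}-\phi_M)>0$. Take $\gamma$ to be its reciprocal. ∎

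**Lemma 10.** *Suppose that $\|u_j\|\le\sqrt2$ for all $j$ and that $\langle u_m,u_{m+1}\rangle\ge\frac12$. Then every maximizer of $H$ has $\sigma_m=\sigma_{m+1}$.*

*Proof.* Put
$$U=\sum_{j\le m}\frac{\phi_j}{\phi_m}\sigma_ju_j,\qquad V=\sum_{j>m}\frac{\psi_j}{\psi_{m+1}}\sigma_ju_j .$$
Reversing all signs after position $m$ changes $H$ by $-4\gamma\phi_m\psi_{m+1}\langle U,V\rangle$. Thus $\langle U,V\rangle\ge0$ at a maximizer.

The vectors $U$ and $V$ are within $\sqrt2/199<0.01$ of $\sigma_mu_m$ and $\sigma_{m+1}u_{m+1}$, respectively. So $\langle U,V\rangle$ is within $0.03$ of $\sigma_m\sigma_{m+1}\langle u_m,u_{m+1}\rangle$, and the two signs must agree. ∎

**Proof of Theorem 2(i).** Membership in NP follows by guessing $\kappa$. For hardness, take a Partition instance, scaled so that $\sum_ba_b=1$. Let $M=6n$ and $r=\lceil200\rho\rceil$. Divide the path into blocks $I_b=\{3b-2,3b-1,3b\}$ for $b\in[2n]$. Write
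$$b^*=2n+1-b,\qquad\pi_b=\phi_{3b}.$$
Then $\psi_{3b-2}=\pi_{b^*}$, $\pi_1\ge200^2$ and $\pi_{b+1}\ge200^3\pi_b$.

*Step 1: an equivalent Partition instance.* For $b\le n$, put $z_b=\pi_b+a_b$ and $z_{b^*}=\pi_b$. For $s\in\{\pm1\}^{2n}$,
$$\sum_{b\le2n}s_bz_b=\sum_{b\le n}(s_b+s_{b^*})\pi_b+\sum_{b\le n}s_ba_b .$$
Suppose that $s_b+s_{b^*}\ne0$ for some $b\le n$, and take the largest such $b$. The right side then has absolute value at least $2\pi_b-2\sum_{c<b}\pi_c-1>0$. Hence $(z_b)$ has a vanishing signed sum exactly when $(a_b)$ does.

*Step 2: the data.* We choose the vectors in block $b$ so that
$$\sum_{m\in I_b}\psi_mu_m=-z_b\mathbf e_1+\mathbf 1_{\{b\le n\}}\pi_{b^*}\mathbf e_2,\qquad\sum_{m\in I_b}\phi_mu_m=z_b\mathbf e_1+\mathbf 1_{\{b>n\}}\pi_b\mathbf e_2 . \tag{4}$$
Let $(\alpha,\beta)=(\mathbf e_2,\mathbf e_1)$ if $b\le n$, and $(\alpha,\beta)=(-\mathbf e_1,\mathbf e_2)$ if $b>n$. Set $u_{3b-1}=\alpha+\beta$. Dividing the two equations in (4) by $\pi_{b^*}$ and $\pi_b$, respectively, gives
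$$u_{3b-2}+t_1u_{3b-1}+t_2u_{3b}=\alpha',\qquad t_4u_{3b-2}+t_3u_{3b-1}+u_{3b}=\beta'.$$
Here $0<t_1,t_3\le200^{-1}$ and $0<t_2,t_4\le200^{-2}$. The growth of $\pi$ puts $\alpha'$ and $\beta'$ within $10^{-4}$ of $\alpha$ and $\beta$.

Since $t_2t_4<1$, there is a unique solution $u_{3b-2},u_{3b}$. It is rational and has polynomial length. The quantity $D=\max(\|u_{3b-2}-\alpha\|,\|u_{3b}-\beta\|)$ satisfies
$$D\le10^{-4}+\frac{\sqrt2}{200}+\frac{1+D}{200^2},$$
so $D<0.01$. All norms $\|u_m\|$ therefore lie in $[0.99,\sqrt2]$, and consecutive vectors within a block have inner product greater than $0.98$. Lemmas 8 and 10 apply.

*Step 3: the optimum.* Every maximizer of $H$ has a constant sign $s_b$ on each block. For block-constant signs, the terms of $H$ within blocks sum to a constant $H_0$.

For $b<c$ we cannot have both $b>n$ and $c\le n$. So (4) gives
$$\Big\langle\sum_{m\in I_b}\phi_mu_m,\ \sum_{l\in I_c}\psi_lu_l\Big\rangle=-z_bz_c .$$
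By Lemma 9,
$$H=H_0-2\gamma\sum_{b<c}s_bs_cz_bz_c=H_0+\gamma\sum_bz_b^2-\gamma\Big(\sum_bs_bz_b\Big)^2 .$$
Put $\theta=2r\big(\sum_m\|u_m\|^2-H_0-\gamma\sum_bz_b^2\big)$, which is computable in polynomial time. Lemma 8 yields
$$\Phi^*=\theta+2r\gamma\min_s\Big(\sum_bs_bz_b\Big)^2 .$$
With Step 1, this proves hardness on paths for $K=p=2$.

*Step 4: rings, and larger $p$ and $K$.* Join two copies of the path instance at their corresponding ends to form a ring. Deleting the two new edges shows that the optimum is at least $2\Phi^*$. Using the same optimal pair on both copies attains this value.

For $p>2$, embed the data in a coordinate plane. Projecting the heads onto that plane increases no term.

For $K>2$, give agent 1 the additional points $j\Lambda\mathbf e_1$, $j\in[K-2]$. Giving each its own constant head shows that the new optimum is at most the old one. The old one is at most $2N$, where $N$ counts the original points, as one sees by putting all heads at the origin.

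If two points $y,y'$ share a cluster, Cauchy–Schwarz along a path between their agents gives $\|y-y'\|^2\le(2+M/\rho)\,\Phi(x,\kappa)$. Choose an integer $\Lambda>2$ with $(\Lambda-2)^2>2N(2+M/\rho)$. Then each new point is a singleton cluster in every optimum. The original points use at most two labels, and the optimal value is unchanged. ∎

**Proof of Theorem 3(ii).** Use the path construction with $\rho=M^t$ and $r=200M^t$, for a fixed integer $t$ satisfying $(1-\delta)(t+2)<t$. The instance has polynomial size, and $NR=O(M^{t+2})$. Thus $\rho\ge(NR)^{1-\delta}$ for all large $n$. ∎

### 7.3 Cubic Networks

**Proof of Theorem 2(ii).** Maximum cuts add over components, so let $G$ be a connected cubic graph with more than four vertices. Color it by (F5). According to the color of $m$, let $u_m$ be one of
$$\tfrac12(1,0),\qquad\tfrac12(-1,1),\qquad\tfrac12(-1,-2).$$
Any two of these vectors have inner product $-\frac14$. Therefore
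$$W(\sigma):=\sum_{\{m,l\}\in E}\|\sigma_mu_m-\sigma_lu_l\|^2=W_0-\operatorname{cut}(\sigma),$$
where $W_0=W(1,\dots,1)\le3|E|$ and $\operatorname{cut}(\sigma)$ counts the edges whose ends have different signs.

We have $I-\Gamma=\eta L(I+\eta L)^{-1}$, and the eigenvalues of $L$ lie in $[0,6]$. Lemma 8 gives
$$\frac{\min_\sigma W(\sigma)}{1+6\eta}\le\frac{\Phi^*}{2\rho}\le\min_\sigma W(\sigma).$$
A $(1+\varepsilon)$-approximation of $\Phi^*$ thus determines the size of a maximum cut up to an additive error $O(\varepsilon+\eta)|E|$. That size is at least $|E|/2$. For a small constant $\varepsilon$ and a large constant $r$, the claim follows from (F4). ∎

## 8. Global Minima for Large $\rho$

Put $A=27KpN$ and assume that $\rho\ge2AR$. If the data take at most $K$ distinct values, one constant head at each value gives $\Phi^*=0$. We exclude this case.

Fix an optimal pair $(\breve x,\breve\kappa)$, and write
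$$v_i^k=y_i-\breve x^k_{m(i)},\qquad d_i^k=\|v_i^k\|,\qquad\Delta=\max_id_i^{\breve\kappa(i)},\qquad\|x\|_\infty=\max_{m,k}\|x_m^k\|.$$
For another clustering $\kappa$, define
$$B=\{i:\kappa(i)\ne\breve\kappa(i)\},\qquad w_i=d_i^{\kappa(i)}+d_i^{\breve\kappa(i)},\qquad S(\kappa)=\sum_{i\in B}w_i .$$
For $i\in B$, let $g_i\in(\mathbb R^p)^K$ have $v_i^{\kappa(i)}$ in block $\kappa(i)$, have $-v_i^{\breve\kappa(i)}$ in block $\breve\kappa(i)$, and vanish elsewhere. Note that $\|g_i\|\ge w_i/\sqrt2$.

### 8.1 Properties of Optimal Pairs

We first show that a small movement of optimal heads reassigns little weight. The next two lemmas hold for every $\rho$.

**Lemma 11.** *For every clustering $\kappa$ and every $T\subseteq B$,*
$$\Big\|\sum_{i\in T}g_i\Big\|^2\le N\sum_{i\in T}w_i\big(d_i^{\kappa(i)}-d_i^{\breve\kappa(i)}\big).$$

*Proof.* Let $g=\sum_{i\in T}g_i$. Starting from the optimal pair, relabel the points of $T$ according to $\kappa$. Then translate head $k$ by the same vector $h^k$ at all agents, which leaves the penalty unchanged. By (3), the change in $\Phi$ is at most
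$$\sum_{i\in T}\Big[(d_i^{\kappa(i)})^2-(d_i^{\breve\kappa(i)})^2\Big]-2\langle g,h\rangle+N\|h\|^2 .$$
By optimality this is nonnegative. Take $h=g/N$. ∎

**Lemma 12.** *If $\|x-\breve x\|_\infty\le\varepsilon$ and $\kappa$ is a nearest-head clustering for $x$, then $S(\kappa)+N\varepsilon\le A\varepsilon$.*

*Proof.* Write $S=S(\kappa)$. The triangle inequality gives $d_i^{\kappa(i)}-d_i^{\breve\kappa(i)}\le2\varepsilon$. By Lemma 11, every subset sum of the $g_i$ has norm at most $\sqrt{2N\varepsilon S}$.

We apply a standard random half-space argument. Let $\xi$ be a standard Gaussian vector in $\mathbb R^{Kp}$. Taking $T=\{i\in B:\langle g_i,\xi\rangle>0\}$ gives
$$\sum_{i\in B}\langle g_i,\xi\rangle_+\le\|\xi\|\sqrt{2N\varepsilon S}.$$
The left side has expectation $\sum_{i\in B}\|g_i\|/\sqrt{2\pi}\ge S/(2\sqrt\pi)$, and $\mathbb E\|\xi\|\le\sqrt{Kp}$. Hence $S\le8\pi KpN\varepsilon\le26KpN\varepsilon$. ∎

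Let $S_k=\sum_{i:\breve\kappa(i)=k}d_i^k$. By (1) and (2), for all agents $m,l$,
$$\|\breve x_m^k-\breve x_l^k\|\le\frac{RS_k}{\rho}\le\frac{S_k}{2A}\le\frac{\Delta}{54}. \tag{5}$$
In particular $\Delta>0$, since otherwise the data would take at most $K$ values.

**Lemma 13.** *Every cluster of $\breve\kappa$ is nonempty. For every agent $m$ and all $k\ne k'$, the gap $\tau=\|\breve x_m^k-\breve x_m^{k'}\|$ satisfies*
$$S_k+S_{k'}\le2A\tau\qquad\text{and}\qquad\Delta\le2A\tau .$$

*Proof.* Let point $j$ attain $\Delta$. If a label were unused, we could put its head at $y_j$ at every agent and give that label to $j$. This would save at least $\Delta^2$. So all labels are used.

Exchange heads $k$ and $k'$ at all agents, and exchange the two labels. The resulting clustering $\kappa$ is a nearest-head clustering for the new heads, and
$$S:=S(\kappa)=\sum_{i:\ \breve\kappa(i)\in\{k,k'\}}(d_i^k+d_i^{k'})\ge S_k+S_{k'}.$$
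By (5), no head has moved by more than $\tau+S/(2A)$. Lemma 12 gives $S\le A\tau+S/2$, so $S\le2A\tau$.

Now return to the optimal pair and move all points of cluster $k'$ to cluster $k$, keeping the heads fixed. This adds at most $\sum_{\breve\kappa(i)=k'}(d_i^k)^2\le S^2$ to $\Phi$. Label $k'$ is now unused, and point $j$ still pays at least $\Delta^2$. We can save that amount as above. Optimality forces $\Delta\le S\le2A\tau$. ∎

### 8.2 Recovering the Optimum from One Agent

Let $c=(c^1,\dots,c^K)$ be a guess for the heads of agent 1. Start with $x_m(0)=c$ for all $m$. Given $x(t)$, choose any nearest-head clustering $\kappa_t$. Define $x(t+1)$ by $x_1(t+1)=c$ and the nonsingular linear system
$$\rho\,\big(Lx^k(t+1)\big)_m=\sum_{i:\ m(i)=m,\ \kappa_t(i)=k}\big(y_i-x_m^k(t)\big),\qquad m\ne1,\ k\in[K]. \tag{6}$$

**Lemma 14.** *If $\varepsilon_c:=\max_k\|c^k-\breve x_1^k\|\le\Delta/(16A^2)$, then $\kappa_t=\breve\kappa$ at $t=\lceil\log_2(4A^2)\rceil$.*

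*Proof.* Let $\varepsilon_t=\|x(t)-\breve x\|_\infty$. Subtract (2), taken at the optimal pair, from (6), and sum the norms of the right sides over $m$ and $k$. A point with $\kappa_t(i)=\breve\kappa(i)$ contributes at most $\varepsilon_t$. Any other point contributes at most $w_i+\varepsilon_t$. By Lemma 12, the total is at most $A\varepsilon_t$. So (1) gives
$$\varepsilon_{t+1}\le\varepsilon_c+\frac{RA}{\rho}\,\varepsilon_t\le\varepsilon_c+\frac{\varepsilon_t}2 .$$
By (5), $\varepsilon_0\le\Delta$. At the stated time, therefore, $\varepsilon_t\le2\varepsilon_c+2^{-t}\Delta<\Delta/(2A^2)$. Lemma 12 gives $S(\kappa_t)<\Delta/(2A)$.

On the other hand, for a wrongly labeled point, $w_i$ is at least the gap between two heads of its agent. By Lemma 13, this gap is at least $\Delta/(2A)$. So no point is wrongly labeled. ∎

**Proof of Theorem 3(i).** It remains to list guesses, one of which satisfies Lemma 14.

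By (3), the centroid $\mu^k$ of cluster $k$ is an average of heads $\breve x_l^k$. Hence (5) gives
$$\|\mu^k-\breve x_m^k\|\le RS_k/\rho\le\Delta/54\qquad\text{for all }m. \tag{7}$$
Let $D$ be the largest distance between two points in one cluster of $\breve\kappa$. By (5), $D\le3\Delta$. By (7), $\Delta\le D+\Delta/54$, so $\Delta\le2D$. The integer power of two $\lambda\in[\Delta,2\Delta)$ thus lies in $[D/3,4D]$. As $D$ is a nonzero distance between data points, there are $O(N^2)$ candidates for $\lambda$.

For each candidate, put $\omega=\lambda/(16pA^2)$. List every $c$ whose components have the form
$$c^k=y_{i_k}+\omega z^k,\qquad i_k\in[N],\quad z^k\in\mathbb Z^p,\quad\|\omega z^k\|\le3\lambda .$$
This gives $(KpN)^{O(Kp)}$ guesses in all.

The clusters are nonempty, so by (5) each $\breve x_1^k$ lies within $2\Delta$ of a data point. For the correct $\lambda$, some guess therefore has
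$$\varepsilon_c\le\omega\sqrt p/2\le\lambda/(32A^2)<\Delta/(16A^2).$$

Run (6) from every guess, compute the cost of the resulting clustering, and return the cheapest one with its minimizing heads. By Lemma 14, $\breve\kappa$ is among the clusterings examined. Each run applies $O(\log A)$ affine maps with rational coefficients of polynomial length, so it takes polynomial time. ∎

**Proof of Corollary 5.** The hypothesis is $\rho>4ANR$. The clusters are nonempty by Lemma 13. Let $\breve\kappa(i)=k\ne k'$, and let $\tau>0$ be the gap between these two heads at agent $m(i)$. Lemma 11, applied to the relabeling of point $i$ alone, gives
$$d_i^{k'}-d_i^k\ge\frac{d_i^k+d_i^{k'}}{2N}\ge\frac\tau{2N}.$$
By (7) and Lemma 13, replacing the two heads by their centroids changes the left side by at most
$$\frac{R(S_k+S_{k'})}{\rho}\le\frac{2AR\tau}{\rho}<\frac{\tau}{2N}.$$
Hence $\|y_i-\mu^{k'}\|>\|y_i-\mu^k\|$. ∎

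## 9. Networks Without Long Paths

**Proof of Corollary 4.** By Theorems 1 and 2, it remains to treat networks with no path on more than $h$ vertices, for a fixed $h$.

Take a depth-first search tree. It has at most $h$ levels, and every edge of $G$ joins an agent to one of its ancestors. Let $T_v$ be the subtree at $v$, and let $U_v$ be the set of proper ancestors of $v$.

For a clustering $\kappa$ of the data in $T_v$, add the data terms in $T_v$ to the penalties of the edges meeting $T_v$, and minimize over the heads in $T_v$. The result is a quadratic polynomial $q_{v,\kappa}$ in the heads of $U_v$, computable by Gaussian elimination. Call a list of clusterings *complete at $v$* if, for each value of these heads, some member attains $\min_\kappa q_{v,\kappa}$. A complete list at the root contains an optimal clustering.

Suppose that complete lists are known at the children of $v$. We form groups of quadratics in the at most $Kph$ coordinates $z$ of the heads of $U_v\cup\{v\}$:

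- for each child $u$, the polynomials $q_{u,\kappa}$ from its list;
- for each point $i$ held by $v$, the $K$ polynomials $\|y_i-x_v^k\|^2$.

No edge joins two child subtrees. For fixed $z$, a best clustering of $T_v$ is therefore obtained by choosing a smallest member of each group. With ties broken in a fixed order, this choice depends only on the signs of the differences within groups.

Treat each nonconstant monomial of degree at most two in $z$ as a new variable. The differences become affine functions on a space of fixed dimension $d$. Any $n$ such functions have $O(n^d)$ sign patterns. These can be listed in polynomial time by inserting one function at a time and testing feasibility by linear programming. Taking one clustering for each pattern gives a complete list at $v$.

The list size grows polynomially from one level to the next, and the number of levels is fixed. The total time is polynomial. ∎

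## 10. Conclusions

Replacing consensus by a penalty preserves the tractability of $K$-means on the line and destroys it in the plane. For fixed $K$ and $p$, tractability returns at a penalty of order $NR$, and the exponent is best possible unless P = NP.

Our algorithms are centralized, and they give no bound on the running time of $NK$-means. The reduction on paths uses coordinates with polynomially many bits, so it proves only weak NP-hardness there. We have not classified the penalties for which $NR/\rho$ exceeds $1/(54Kp)$ but grows more slowly than every positive power of $NR$.

## References

- P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 2000.
- D. Aloise, A. Deshpande, P. Hansen and P. Popat. NP-hardness of Euclidean sum-of-squares clustering. *Machine Learning*, 2009.
- A. Armacki, D. Bajović, D. Jakovetić and S. Kar. A unified framework for center-based clustering of distributed data. arXiv:2402.01302, 2024.
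- S. Han, A. Gómez and J.-S. Pang. On polynomial-time solvability of combinatorial Markov random fields. Preprint, 2022.
- M. Inaba, N. Katoh and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. *Symposium on Computational Geometry*, 1994.
- S. Iwata. A fully combinatorial algorithm for submodular function minimization. *Journal of Combinatorial Theory B*, 2002.
- S. Kar and B. Swenson. Clustering with distributed data. arXiv:1901.00214, 2019.
- R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.
- M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan. Polynomial solvability of convex quadratic programming. *Soviet Mathematics Doklady*, 1979.
- U. Lerner and R. Parr. Inference in hybrid networks: theoretical limits and practical algorithms. *Uncertainty in Artificial Intelligence*, 2001.
- L. Lovász. Three short proofs in graph theory. *Journal of Combinatorial Theory B*, 1975.
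- M. Mahajan, P. Nimbhorkar and K. Varadarajan. The planar $k$-means problem is NP-hard. *Theoretical Computer Science*, 2012.
- J. Matoušek. On approximate geometric $k$-clustering. *Discrete & Computational Geometry*, 2000.
- M. Telgarsky and A. Vattani. Hartigan's method: $k$-means clustering without Voronoi. *AISTATS*, 2010.
- M. Thorpe, F. Theil, A. M. Johansen and N. Cade. Convergence of the $k$-means minimization problem using $\Gamma$-convergence. arXiv:1501.01320, 2015.
- D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 1978.
- X. Wu. Optimal quantization by matrix searching. *Journal of Algorithms*, 1991.
- X. Yang, S. Rastelli and A. Jung. Federated $k$-means over networks. arXiv:2510.09718, 2025.
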